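# Exact exponents for the tree size and the error of PCA-based approximations on random mean-variance path problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rostami, Desaulniers, Errico and Lodi (2018) approximate a mean-variance combinatorial problem by keeping $\ell$ principal components of its covariance matrix. We determine what a component costs and what it buys on random path instances with $m$ arcs, two per stage. Mean costs are uniform, and the covariance matrix has fixed rank, uniformly random eigenvectors and polynomially bounded eigenvalues $\lambda_1>\lambda_2>\cdots$. With high probability, proving exact optimality in the $\ell$-component model by branching on variables takes $m^{o(1)}\prod_{j\le\ell}(1+\lambda_j)^{1/2}$ nodes. The lower bound holds for every branching rule, and best-first search attains it. The model returns the true optimum if $\lambda_{\ell+1}$ is polynomially below $m^{-1/2}$, and fails to if it is polynomially above. Replacing the discarded components by tangents keeps the same tree-size exponent and moves this threshold to $1$. We also find the exponent of the error above each threshold. On these instances, neither model can shrink the tree by a polynomial factor and still return the optimum.

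**Keywords:** Correlation, convex binary quadratic program, principal component analysis, branch-and-bound, probabilistic analysis

## 1 Introduction

Correlated costs can turn an easy combinatorial problem into a hard one, so it is natural to simplify the covariance matrix before optimizing. A planner who does this would like to know how much search is saved and how much quality is lost.

Rostami et al. (2018) simplify by principal component analysis (PCA). Let $\mu$ be the mean cost vector and $\mathcal C=\sum_{j=1}^r\lambda_jv_jv_j^T$ the spectral decomposition of the covariance matrix. For a polytope $\mathcal F_x\subseteq[0,1]^m$, their mean-variance model with $\ell$ components is

$$\mathrm P^\ell:\qquad \min\Big\{f_\ell(x)=\mu^Tx+\sum_{j\le \ell}\lambda_j(v_j^Tx)^2\ \Big|\ x\in\mathcal F_x\cap\{0,1\}^m\Big\}.$$

Here the risk factor $\alpha/(1-\alpha)$ has been absorbed into the eigenvalues. The original problem is $\mathrm P^r$. The *error* of a model is $f_r$ at its optimal solution minus the optimal value of $\mathrm P^r$.

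Rostami et al. bound the error of $\mathrm P^\ell$ by $m\lambda_{\ell+1}$. In their routing experiments, a few components recover every known optimum, and the difficulty grows with $\ell$ and $\alpha$. They suggest combining PCA with polyhedral approximations as future work.

This paper establishes the limits of this trade-off on the following random instances. A path crosses $n$ stages and uses one of two parallel arcs in each, so that $m=2n$ and

$$\mathcal F_x=\{x\in[0,1]^m\mid x_{2i-1}+x_{2i}=1,\ i=1,\dots,n\}.$$

The entries of $\mu$ are independent and uniform on $[0,1]$. Independently, $(v_1,\dots,v_r)$ is a uniformly random orthonormal frame. The eigenvalues are arbitrary deterministic numbers, possibly depending on $m$, with $m^A\ge\lambda_1>\dots>\lambda_r>0$. The constants $r$ and $A$ are fixed as $m\to\infty$.

These assumptions hold throughout. Since $\mathcal F_x$ is integral, all branching is caused by the covariance, and no valid inequality for the feasible set can reduce it.

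### 1.1 Relationship to other models

The closest results concern random integer *linear* programs with a fixed number of constraints. Lueker (1982) and Dyer and Frieze (1989) proved integrality gaps of order at most $\ln^2 n/n$. Dey et al. (2023a) deduced that best-first branch-and-bound builds a tree of polynomial size. Borst et al. (2023a,b) improved and extended these bounds, with exponents polynomial in the number of constraints. We are not aware of an earlier determination of the exact exponent, for linear or for low-rank convex objectives.

From this literature we borrow the expansion of the objective in reduced costs, the repair of a fractional solution by a random subset sum, and the counting of nodes by reduced cost. Second-moment estimates for subset sums appear in Karmarkar et al. (1986). Lower bounds that place a good fractional point in a leaf go back to Jeroslow (1974); see also Dey et al. (2023b). We also use the isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006).

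### 1.2 Scientific contributions

Let $D_\ell=\prod_{j\le\ell}(1+\lambda_j)^{1/2}$. On the instances above, the following hold with high probability, for any fixed $\delta>0$.

- Every proof of exact optimality for $\mathrm P^\ell$ by variable branching has at least $D_\ell m^{-o(1)}$ nodes. Best-first search uses at most $D_\ell m^{o(1)}$ nodes, whichever fractional variables it selects. Thus, each component with eigenvalue of order $m$ multiplies the tree by $m^{1/2+o(1)}$. We also find the leading constant of the integrality gap (Theorem 1).
- The error of $\mathrm P^\ell$ is zero if $\lambda_{\ell+1}\le m^{-1/2-\delta}$. It is $\min\{\lambda_{\ell+1},\lambda_{\ell+1}^2\}m^{o(1)}$ if $\lambda_{\ell+1}\ge m^{-1/2+\delta}$ (Theorem 2).
- A model that replaces the discarded components by tangents has the same tree-size exponent. Its error is zero if $\lambda_{\ell+1}\le m^{-\delta}$, and is $\lambda_{\ell+1}m^{-1+o(1)}$ if $\lambda_{\ell+1}\ge m^{\delta}$ (Theorem 3).
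- In both models, a truncation that saves a polynomial factor in nodes loses the optimum (Corollary 1).

### 1.3 Organization of the paper

Section 2 defines the models and reduces them to a problem with independent data. Section 3 determines the size of the search tree, and Section 4 the quality of the solutions. Section 5 discusses the scope of the results.

## 2 Approximate models and reformulation

We write w.h.p. for "with probability tending to one". The notation $X=Ym^{o(1)}$ means that, for every $\delta>0$, w.h.p. $m^{-\delta}\le X/Y\le m^\delta$. Implicit constants may depend on $r$, $A$ and other fixed parameters.

### 2.1 The models and their trees

Let $x^*$ solve the continuous relaxation of $\mathrm P^r$. The numbers $v_j^Tx^*$ are unique by strict convexity. Put $h_j=\min\{1,1/\lambda_j\}$, and let $a_j$ be $v_j^Tx^*$ rounded down to a multiple of $h_j/(2\sqrt n)$. The *tangent model* is

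$$\mathrm Q^\ell:\qquad \min\Big\{f_\ell(x)+\sum_{j>\ell}\lambda_j\big(2a_jv_j^Tx-a_j^2\big)\ \Big|\ x\in\mathcal F_x\cap\{0,1\}^m\Big\}.$$

Like $\mathrm P^\ell$, it has $\ell$ quadratic terms and gives a lower bound for $\mathrm P^r$. It combines PCA with the supporting hyperplanes of Rostami et al. (2018, Section 4.3.1), taken here at the rounded continuous optimum. Optimal binary solutions of both models are almost surely unique.

A *certifying tree* for a model is a binary tree in which each inner node fixes a variable to $0$ and to $1$ in its two children. At every leaf, the continuous relaxation must have value at least the optimal value of the model. Let $T_{\min}$ be the smallest number of nodes in such a tree.

Let $T_{\max}$ be the largest number of nodes that best-first branch-and-bound can create, over all rules for choosing a fractional variable. Its trees are certifying, so $T_{\min}\le T_{\max}$.

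### 2.2 A reformulation

Define

$$\varepsilon_i=x_{2i-1}-x_{2i},\qquad c_i=\tfrac n2(\mu_{2i-1}-\mu_{2i}),\qquad g_{ij}=\sqrt n\,(v_{j,2i-1}-v_{j,2i}),\qquad b_j=\sqrt n\,v_j^T\mathbf 1 .$$

Binary solutions correspond to $\varepsilon\in\{-1,1\}^n$, and relaxed ones to $\varepsilon\in[-1,1]^n$. For $d\le r$, the function $nf_d$ equals, up to an additive constant,

$$F_d(\varepsilon)=\sum_ic_i\varepsilon_i+\frac14\sum_{j\le d}\lambda_je_j(\varepsilon)^2,\qquad e(\varepsilon)=b+\sum_i\varepsilon_ig_i .$$

The $c_i$ are independent, with density $q(t)=\frac2n(1-2|t|/n)_+$. The following lemma allows us to treat the other data as Gaussian.

**Lemma 1** *The density of $(b,g_1,\dots,g_n)$ is at most a constant times that of independent vectors $b\sim N(0,nI)$ and $g_i\sim N(0,I)$.*

**Proof.** The numbers $g_{ij}$ and $b_j/\sqrt n$ are $\sqrt m$ times the coordinates of $v_j$ along $n+1$ orthonormal directions. They are therefore distributed as the first $n+1$ columns $X$ of an $r\times m$ standard Gaussian matrix, conditioned on its rows having Gram matrix $mI$. The ratio of the two densities is $W_{n-1}(mI-XX^T)/W_m(mI)$, where

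$$W_\nu(S)=\frac{(\det S)^{(\nu-r-1)/2}e^{-\operatorname{tr}S/2}}{2^{\nu r/2}\,\Gamma_r(\nu/2)}$$

is the Wishart density (see Eaton 1989, Chapter 7). It is maximized at $(\nu-r-1)I$. By Stirling's formula, its values there and at $\nu I$ are both $\Theta(\nu^{-r(r+1)/4})$. □

It thus suffices to prove each w.h.p. statement for Gaussian data, which we assume from now on.

Fix $d$, keep the first $d$ coordinates of all vectors, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\|y\|_\Lambda^2=y^T\Lambda y$. For $y\in\mathbb R^d$, put

$$z=\Lambda y/2,\qquad \rho_i(z)=c_i+z^Tg_i,\qquad \varphi_i(z,\varepsilon)=|\rho_i(z)|+\rho_i(z)\varepsilon_i\ge0 .$$

Completing the square gives

$$F_d(\varepsilon)=\mathcal L(y)+\sum_i\varphi_i(z,\varepsilon)+\tfrac14\|e(\varepsilon)-y\|_\Lambda^2, \tag{1}$$

where $\mathcal L(y)$ does not depend on $\varepsilon$.

Let $\varepsilon^*$ be a relaxed optimum of $F_d$, and let $y^*=e(\varepsilon^*)$ and $z^*=\Lambda y^*/2$. The partial derivatives of $F_d$ at $\varepsilon^*$ are the $\rho_i(z^*)$. Hence all $\varphi_i(z^*,\varepsilon^*)$ vanish, and $\mathcal L(y^*)$ is the relaxed optimal value.

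The next two lemmas control the reduced costs $\rho_i$ and the location of $y^*$. Vectors $z$ are padded with zeros when needed.

**Lemma 2** *There are constants $K_1,K_2>0$ such that, w.h.p., $\max_i\|g_i\|\le K_1\sqrt{\ln n}$ and the following hold for all $z,z'$ of norm at most $\sqrt n\ln n$.*

*(i) For every $\tau\ge0$, at most $K_1(\tau+\ln n)$ indices satisfy $|\rho_i(z)|\le\tau$.*

*(ii) If $\Delta=\|z-z'\|\ge\ln^2n$, at least $K_2\Delta$ indices satisfy $\rho_i(z)\ge\Delta/4$ and $\rho_i(z')\le-\Delta/4$.*

**Proof.** The first claim is the Gaussian tail bound. Consider next integer vectors $z,z'$ and integers $\tau\le n$; there are polynomially many choices.

The count in (i) is binomial with mean at most $4\tau$. For (ii), count the indices with $\|g_i\|\le2$, $(z-z')^Tg_i\ge\Delta$ and $\rho_i(z)\in[\Delta/3,2\Delta/3]$. They satisfy $\rho_i(z')\le-\Delta/3$. Their number is binomial with mean $\Omega(\Delta)$, because $q\ge1/n$ on the relevant range.

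Chernoff's bound and a union bound settle all integer choices. Rounding $z$ to an integer vector changes $\rho_i$ by at most $\sqrt r\|g_i\|$, which the constants absorb. □

**Lemma 3** *The ratio $(\|y^*\|+\|z^*\|)/\sqrt n$ is bounded in probability.*

**Proof.** Let $\varepsilon^0_i=-\operatorname{sgn}c_i$, so that $e^0=e(\varepsilon^0)\sim N(0,2nI)$. Suppose that $\|z^*\|\ge K\sqrt n$, and let $u=z^*/\|z^*\|$.

The values $\varepsilon_i^*$ and $\varepsilon_i^0$ minimize $\rho_i(z^*)\varepsilon_i$ and $\rho_i(0)\varepsilon_i$, respectively. Hence $(\varepsilon^*_i-\varepsilon^0_i)u^Tg_i\le0$ for all $i$. By Lemma 2(ii), applied to $0$ and $K\sqrt n\,u$, at least $K_2K\sqrt n$ of these terms are at most $-1$. Thus $u^T(y^*-e^0)\le-K_2K\sqrt n$. Since $u^Ty^*\ge0$, we get $\|e^0\|\ge K_2K\sqrt n$, whose probability tends to zero as $K\to\infty$.

If $\|z^*\|\le K\sqrt n$, then

$$\|y^*-e^0\|\le2\sum_i\|g_i\|\,\mathbf 1\{|c_i|\le K\sqrt n\|g_i\|\},$$

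and the right-hand side has expectation $O(K\sqrt n)$. □

### 2.3 Reduction to independent data

For a given $y$, substitute $\varepsilon_i=-\operatorname{sgn}(\rho_i)(1-2t_i)$ with $t_i\in[0,1]$, and put

$$s_i=2|\rho_i|,\qquad w_i=\operatorname{sgn}(\rho_i)\,g_i,\qquad R=\tfrac12\Big(b-\sum_iw_i-y\Big).$$

Then (1) reads $F_d=\mathcal L(y)+\Phi_d(t)$, where, for $\ell\le d$,

$$\Phi_\ell(t)=\sum_is_it_i+\sum_{j\le\ell}\lambda_j\Big(R_j+\sum_it_iw_{ij}\Big)^2. \tag{2}$$

Let $\bar y$ be $y^*$ with coordinate $j$ rounded down to a multiple of $h_j$, and take $y=\bar y$. Up to scaling by $n$ and an additive constant, $\Phi_\ell$ is the objective of $\mathrm P^\ell$ when $d=\ell$. It is the objective of $\mathrm Q^\ell$ when $d=r$. We can therefore treat both models together.

Passing from $y^*$ to $\bar y$ changes $\rho_i$ by at most $\|g_i\|_1/2$. So the point $t^*$ that represents $\varepsilon^*$ has $t_i^*>0$ only if $s_i\le\|g_i\|_1$. Moreover, $R+\sum_it_i^*w_i=(y^*-\bar y)/2$. Consequently,

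$$\|R\|_\infty\le M(\bar y),\qquad\text{where}\quad M(y)=1+\sum_i\|g_i\|_1\mathbf 1\{s_i\le\|g_i\|_1\}. \tag{3}$$

Lemmas 2(i) and 3, together with $\lambda_jh_j^2\le1$, give w.h.p.

$$M(\bar y)=O(\ln^{3/2}n),\qquad 0\le\min_{[0,1]^n}\Phi_\ell\le\Phi_\ell(t^*)=O(\ln^{3/2}n). \tag{4}$$

The difficulty is that $\bar y$ depends on the data. To remove this dependence, let

$$\mathcal G_K=\{y\mid y_j\in h_j\mathbb Z,\ |y_j|\le K\sqrt n\,h_j\ \text{ for all } j\le d\}.$$

A *reference instance* has constants $K,M\ge1$ and a deterministic point $y\in\mathcal G_K$. Its pairs $(s_i,w_i)$ are computed at $y$, and $R$ is drawn independently and uniformly from $[-M,M]^d$.

**Proposition 1** *Suppose that a property of $(s,w,R)$ holds w.h.p. in reference instances, for all fixed $K,M$ and uniformly in $y\in\mathcal G_K$. Then it holds w.h.p. for the triple computed at $\bar y$.*

**Proof.** Let $B$ be the set of triples that violate the property. For fixed $y$ and given $(c,g)$, the vector $R$ depends only on $b$ and has density at most $n^{-d/2}$. Also, $|\mathcal G_K|\le(3K\sqrt n)^d$. Summing over the possible values of $\bar y$ and using (3), the probability of failure with $\bar y\in\mathcal G_K$ is at most

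$$(3K)^d\max_{y}\mathbb E\int_{\|R\|_\infty\le M(y)}\mathbf 1_B\,dR\ \le\ (3K)^d\max_y\Big[(2M)^d\,\mathbb P_{\rm ref}(B)+\mathbb E\big[(2M(y))^d\mathbf 1\{M(y)>M\}\big]\Big].$$

The summands in $M(y)$ are independent, and each of their moments is $O(1/n)$. Hence all moments of $M(y)$ are bounded uniformly in $n$ and $y$. Let $n\to\infty$, then $M\to\infty$, and finally $K\to\infty$, using Lemma 3. □

In a reference instance, the pairs $(\rho_i,g_i)$ have intensity $nq(\rho-z^Tg)$ times the standard Gaussian density of $g$. We have $|nq(t)-2|\le4|t|/n$ and $\|z\|=O(\sqrt n)$. On the region $|\rho|\le\ln^3n$, this intensity is thus within $o(1)$ in $L^1$ of twice the Gaussian density. Replacing the binomial process on that region by a Poisson process costs $O(\ln^6n/n)$ in total variation (Le Cam 1960).

We may therefore assume that the values $s_i\le\ln^3n$ form a Poisson process of rate $2$, and that their vectors $w_i$ are independent standard Gaussians, independent of these values.

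## 3 Size of the search tree

In Sections 3.1 and 3.2, we work in a reference instance with $\ell\ge1$ and keep only the first $\ell$ coordinates of $R$ and $w_i$. By passing to subsequences, we may assume that $\ln D_\ell/\ln n\to\theta<\infty$.

For a set $S$ of indices, write $s(S)=\sum_{i\in S}s_i$ and $w(S)=\sum_{i\in S}w_i$. Let $\Phi^*$ be the minimum of $\Phi_\ell$ over $\{0,1\}^n$, and define

$$\psi(a)=\frac{3a^2\ln^2n}{2\pi^2}.$$

### 3.1 The integrality gap

We first show that about $n^a$ sets have cost at most $\psi(a)$. The calculation is the classical one for partitions of an integer into distinct parts.

**Lemma 4** *For fixed $a>\delta>0$, the following hold w.h.p.*

*(i) At most $n^{a+\delta}$ sets $S$ satisfy $s(S)\le\psi(a)$.*

*(ii) There are a bounded number of disjoint blocks $B_u$ of size $\Theta(\ln n)$ and integers $k_u$, determined by $s$, such that each $k_u/|B_u|$ is within $o(1)$ of a constant in $(0,1/2)$. The family $\mathcal S$ of sets formed by choosing exactly $k_u$ elements from each $B_u$ satisfies $|\mathcal S|\ge n^{a-\delta}$ and $\max_{S\in\mathcal S}s(S)\le\psi(a)$.*

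**Proof.** We use

$$\int_0^\infty\ln(1+e^{-t})\,dt=\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12}.$$

(i) Let $\beta=\pi^2/(3a\ln n)$. The count is at most $e^{\beta\psi(a)}\prod(1+e^{-\beta s_i})$, with the product taken over $s_i\le\psi(a)$. Here $\beta\psi(a)=\frac a2\ln n$. The logarithm of the product has mean at most $\pi^2/(6\beta)=\frac a2\ln n$ and variance $O(\ln n)$.(ii) Let $a'=a-\delta/2$ and $\beta=\pi^2/(3a'\ln n)$. For a small constant $\omega>0$ and $1\le u\le\omega^{-2}$, put

$$B_u=\{i\mid(u-1)\omega\le\beta s_i<u\omega\},\qquad k_u=\big\lfloor|B_u|/(1+e^{u\omega})\big\rfloor .$$

W.h.p., $|B_u|=(1+o(1))2\omega/\beta$. The binary entropy of $1/(1+e^t)$ is $\ln(1+e^{-t})+t/(1+e^t)$. By Stirling's formula and Riemann summation, $\ln|\mathcal S|$ equals $\pi^2/(3\beta)=a'\ln n$, up to a relative error that vanishes as $n\to\infty$ and then $\omega\to0$. In the same sense, the cost bound $\sum_uk_uu\omega/\beta$ equals $\pi^2/(6\beta^2)=\psi(a')$. A small enough $\omega$ completes the proof. □

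A set cancels the quadratic term of (2) with probability roughly $1/D_\ell$. The following proposition confirms that the optimum appears as soon as about $D_\ell$ sets are available.

**Proposition 2** *For every $\delta>0$, w.h.p. $\Phi^*\le\psi(\theta+\delta)$. If $\delta<\theta$, then also w.h.p. $\Phi^*>\psi(\theta-\delta)$.*

**Proof.** For the lower bound, write $\psi=\psi(\theta-\delta)$. By Lemma 4(i), at most $n^{\theta-\delta/2}$ sets have $s(S)\le\psi$. For each of them, the probability over $R$ that the quadratic term is at most $\psi$ is bounded by

$$\prod_{j\le\ell}\min\{1,\sqrt{\psi/\lambda_j}\}\le(1+\psi)^{\ell/2}/D_\ell=n^{-\theta+o(1)}.$$

A union bound gives the claim.

For the upper bound, take a family $\mathcal S$ from Lemma 4(ii) with costs at most $\psi(\theta+\delta/2)$ and $|\mathcal S|\ge n^{\theta+\delta/4}$. Let $k=\sum_u|B_u|=\Theta(\ln n)$. Consider the box

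$$Q=\prod_{j\le\ell}\big[-(1+\lambda_j)^{-1/2},\,(1+\lambda_j)^{-1/2}\big],$$

of volume $2^\ell/D_\ell$. Call $S$ a *hit* if $R+w(S)\in Q$. A hit has quadratic term at most $\ell$, so it suffices to find one.

Let $p_i=k_u/|B_u|$ for $i\in B_u$, and $p_i=0$ elsewhere. Put $\chi_S=\mathbf 1_S-p$. Every $\chi_S$ is orthogonal to $p$, and all have the same squared norm $\sigma^2=\Theta(k)$. Because the ratios $k_u/|B_u|$ stay away from $1/2$, we also have $\sigma^2-\|p\|^2=\Theta(k)$. Now

$$w(S)=\xi+\sum_i\chi_{S,i}w_i,\qquad \xi=\sum_ip_iw_i,$$

and by orthogonality $\xi$ is independent of all the sums $\sum_i\chi_{S,i}w_i$.

Condition on $s$, $R$ and $\xi$, with $\|R+\xi\|\le K'\sigma$. This event has probability arbitrarily close to one when the constant $K'$ is large. Every $S$ is then a hit with the same probability $P_0=\Theta(\sigma^{-\ell}/D_\ell)$. The number $X$ of hits satisfies $\mathbb EX=|\mathcal S|P_0\to\infty$.

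For two sets, $\chi_S^T\chi_{S'}=|S\cap S'|-\|p\|^2$. For a random pair, this is a centered sum of independent hypergeometric variables. By the inequality of Hoeffding (1963), its absolute value exceeds $k^{3/4}$ for at most a fraction $2e^{-2\sqrt k}$ of the pairs. Call these pairs exceptional.

For a nonexceptional pair, the two Gaussian sums have correlation $o(1)$. Their joint density at points of norm $O(\sigma)$ is $1+o(1)$ times the product of their densities. Hence both sets are hits with probability $(1+o(1))P_0^2$.

For an exceptional pair with $S\ne S'$, we have

$$\sigma^2-\chi_S^T\chi_{S'}=\tfrac12|S\triangle S'|\ge1,\qquad\sigma^2+\chi_S^T\chi_{S'}\ge\sigma^2-\|p\|^2\ge1 .$$

So the Gram determinant of $\chi_S,\chi_{S'}$ is at least $1$, and the joint density is at most $1$. Both sets are hits with probability at most $\operatorname{vol}(Q)^2=O(k^\ell P_0^2)$.

Since $k^\ell e^{-2\sqrt k}\to0$, we obtain $\mathbb EX^2\le\mathbb EX+(1+o(1))(\mathbb EX)^2$. By Chebyshev's inequality, $X>0$ w.h.p. □

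### 3.2 Counting nodes

We now convert the gap into bounds on the tree. For the lower bound, we show that two distant cheap sets cannot share a leaf, however the tree has been chosen.

**Proposition 3** *In a reference instance, $T_{\min}\ge n^{\theta-o(1)}$ w.h.p.*

**Proof.** We may assume that $\theta>0$. Fix $0<\delta<\theta/4$. Take a family $\mathcal S$ from Lemma 4(ii) with costs at most $\psi(\theta-2\delta)$ and $|\mathcal S|\ge n^{\theta-3\delta}$. Let $k=\Theta(\ln n)$ be the total size of its blocks.

Call $S\in\mathcal S$ *balanced* if $\|R+w(S)\|\le k^{3/4}$. Since $\mathbb E\|R+w(S)\|^2=O(k)$, w.h.p. at least half of the sets are balanced.

Choose a constant $\kappa>0$ so small that $\sum_{i\le\kappa k}\binom ki\le n^\delta$. Empirical frequencies of slabs converge uniformly to their probabilities (Vapnik and Chervonenkis 1971). Hence, w.h.p., for every unit vector $u$, at most $\kappa k/2$ of the $k$ vectors satisfy $|u^Tw_i|\le\kappa/4$.

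It follows that any set $J$ of more than $\kappa k$ of these indices satisfies $\sum_{i\in J}|u^Tw_i|\ge\kappa^2k/8$ for all unit $u$. This sum is a support function, so

$$\Big\{\sum_{i\in J}t_i'w_i\ \Big|\ |t_i'|\le1\Big\}\ \text{ contains the centered ball of radius }\kappa^2k/8. \tag{5}$$

Suppose that a leaf contains two balanced sets $S,S'$ with $J=S\triangle S'$ of size more than $\kappa k$. The variables in $J$ are free at this leaf, and they equal $1/2$ at the midpoint $t=(\mathbf 1_S+\mathbf 1_{S'})/2$. At that point, $\|R+\sum_it_iw_i\|\le k^{3/4}$.

By (5), changing each $t_i$, $i\in J$, by at most $8k^{-1/4}/\kappa^2=o(1)$ makes this vector zero. The resulting point is feasible for the relaxation at the leaf. Its value is at most

$$(1+o(1))\,\psi(\theta-2\delta)<\psi(\theta-\delta)<\Phi^*,$$

by Proposition 2. This is impossible in a certifying tree.

Each leaf therefore contains at most $n^\delta$ balanced sets, and there are at least $n^{\theta-4\delta}/2$ leaves. □

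Bounding the number of nodes by the number of cheap sets times the depth of the tree would lose a factor $n$. The next proposition avoids this loss by counting faces of the cube.

**Proposition 4** *In a reference instance, $T_{\max}\le n^{\theta+o(1)}$ w.h.p.*

**Proof.** Fix $\delta>0$ and write $\psi=\psi(\theta+\delta)$. Best-first search branches only at nodes whose relaxation has value at most $\Phi^*$, and w.h.p. $\Phi^*\le\psi$.

Let $t$ be the relaxed solution at such a node, and put $S=\{i\mid t_i=1\}$ and $J=\{i\mid0<t_i<1\}$. Then $s(S)\le\psi$ and $t_i\le\bar t_i:=\min\{1,\psi/s_i\}$. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$, stationarity gives

$$s_i+2w_i^T\Lambda\Big(R+w(S)+\sum_{i'\in J}t_{i'}w_{i'}\Big)=0\qquad\forall\,i\in J. \tag{6}$$

The pairs $(s_i,w_i)$ have a joint density. Almost surely, any $\ell$ of the $w_i$ are linearly independent, and no $\ell+1$ of the hyperplanes $\{u\mid s_i+w_i^Tu=0\}$ meet. Hence $|J|\le\ell$, and $(S,J)$ determines $t$ through (6).

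Distinct branched nodes have distinct relaxed solutions. Indeed, either they fix some variable to different values, or one fixes a variable that is fractional at the other. It is thus enough to count the pairs $(S,J)$.

Fix $(s,w)$ and $(S,J)$, and project $R$ orthogonally onto $\operatorname{span}\{\Lambda w_i\mid i\in J\}$. By (6), the projection must lie in a fixed translate of the projection of $-\sum_{i\in J}[0,\bar t_i]w_i$. This set has $|J|$-dimensional volume at most $\prod_{i\in J}\bar t_i\|w_i\|$, and the projection of $R$ has bounded density. The expectation over $R$ of the number of pairs is therefore at most

$$O(1)\cdot\big|\{S\mid s(S)\le\psi\}\big|\cdot\Big(1+\sum_i\bar t_i\|w_i\|\Big)^{\ell}.$$

The middle factor is w.h.p. at most $n^{\theta+2\delta}$, by Lemma 4(i). Given $g_i$, the density of $s_i$ is at most $2/n$, so $\mathbb E\sum_i\bar t_i\|w_i\|=O(\psi\ln n)$. Two applications of Markov's inequality show that w.h.p. at most $n^{\theta+3\delta}$ nodes are branched. Each creates two children. □

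### 3.3 The main bound

**Theorem 1** *For the instances of Section 1 and $0\le\ell\le r$, both $\mathrm P^\ell$ and $\mathrm Q^\ell$ satisfy*

$$T_{\min}=D_\ell\,m^{o(1)},\qquad T_{\max}=D_\ell\,m^{o(1)}.$$

*For each model, the difference between the optimal value and that of the continuous relaxation is, in probability,*

$$\frac{3\ln^2D_\ell}{\pi^2\,m}+o\Big(\frac{\ln^2m}{m}\Big).$$

**Proof.** For $\ell=0$ the objective is linear and the claims are immediate. Otherwise, Proposition 1 transfers Propositions 2–4 to the objective (2) at $\bar y$. This gives the tree sizes and $\Phi^*=\psi(\theta)+o(\ln^2n)$. Subtracting the relaxed value, bounded in (4), and dividing by $n=m/2$ gives the gap. □

The statement for $\mathrm P^\ell$ involves only the first $\ell$ eigenpairs. For fixed $\ell$, it therefore remains valid when $\mathcal C$ has any rank, including full rank.

## 4 Quality of the approximate solutions

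In this section, $\ell<r$ and $\lambda=\lambda_{\ell+1}$. Let $G_d$ be the integrality gap of $F_d$. By Theorem 1, w.h.p. $G_d=O(\ln^2n)$.

We also need the following isolation bound: for $u>0$,

$$\mathbb P\big(\text{the two best binary solutions of }F_d\text{ differ in value by at most }u\big)\le2u. \tag{7}$$

To see this, fix all data except $c_i$. The best values with $\varepsilon_i=1$ and with $\varepsilon_i=-1$ differ by $2c_i$ plus a constant. They are within $u$ of each other with probability at most $2u/n$, and summing over $i$ gives (7).

### 4.1 The PCA-based model

**Theorem 2** *Consider the instances of Section 1 and fix $\delta>0$. If $\lambda\le m^{-1/2-\delta}$, the error of $\mathrm P^\ell$ is zero w.h.p. If $\lambda\ge m^{-1/2+\delta}$, it is $\min\{\lambda,\lambda^2\}\,m^{o(1)}$.*

**Proof.** Let $\hat\varepsilon$ be the binary optimum of $F_\ell$, let $\hat e=e(\hat\varepsilon)\in\mathbb R^r$, and let $E$ be $n$ times the error. Let $(y^*,z^*)$ come from the relaxation of $F_r$, and let $\hat z$ be the analogue of $z^*$ for $F_\ell$. By Lemma 3, Lemma 2 applies w.h.p. to $z^*$ and $\hat z$.

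The solution $\hat\varepsilon$ does not depend on the last $r-\ell$ coordinates of the data. So $\hat e_{\ell+1},\dots,\hat e_r$ are independent $N(0,2n)$ variables. W.h.p., they have Euclidean norm at most $\sqrt n\ln n$, and $|\hat e_{\ell+1}|\ge\sqrt n/\ln n$.

*Upper bounds.* First, $E\le F_r(\hat\varepsilon)-F_\ell(\hat\varepsilon)\le\lambda n\ln^2n$.

Next, let a binary $\varepsilon$ differ from $\hat\varepsilon$ on a set $J$. For $i\in J$, we have $\varphi_i(\hat z,\varepsilon)+\varphi_i(\hat z,\hat\varepsilon)=2|\rho_i(\hat z)|$. Also, $\sum_i\varphi_i(\hat z,\hat\varepsilon)\le G_\ell$. Hence (1) gives

$$F_\ell(\varepsilon)-F_\ell(\hat\varepsilon)\ge2\sum_{i\in J}|\rho_i(\hat z)|-2G_\ell. \tag{8}$$

The function $F_r-F_\ell$ is convex. Its gradient at $\hat\varepsilon$ shows that it decreases by at most $\tau|J|$ from $\hat\varepsilon$ to $\varepsilon$, where $\tau=\lambda\sqrt n\ln^2n$. By (8) and Lemma 2(i),

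$$E\le2G_\ell+K_1\tau(\tau+\ln n).$$

For $\lambda\ge m^{-1/2+\delta}$, this is at most $\lambda^2n^{1+o(1)}$.

*Exactness.* Let $\lambda\le m^{-1/2-\delta}$, so that $\tau\le n^{-\delta}\ln^2n$. If $|J|>\ln^3n$, then (8) and Lemma 2(i) give $F_\ell(\varepsilon)-F_\ell(\hat\varepsilon)\ge|J|>\tau|J|$. If $1\le|J|\le\ln^3n$, then (7) gives w.h.p. $F_\ell(\varepsilon)-F_\ell(\hat\varepsilon)\ge n^{-\delta/2}>\tau|J|$. Thus $\hat\varepsilon$ also minimizes $F_r$.

*Lower bound.* Let $\lambda\ge m^{-1/2+\delta}$. By (1),

$$E+G_r=\sum_i\varphi_i(z^*,\hat\varepsilon)+\tfrac14\|\hat e-y^*\|_\Lambda^2 .$$

If $|y^*_{\ell+1}|\le|\hat e_{\ell+1}|/2$, the last term is at least $\lambda n/(16\ln^2n)$.

Otherwise, since $\hat z_{\ell+1}=0$, we have $\Delta=\|z^*-\hat z\|\ge\lambda\sqrt n/(4\ln n)\ge\ln^2n$. By Lemma 2(ii), at least $K_2\Delta$ indices have reduced costs of opposite signs at $z^*$ and $\hat z$, both of magnitude at least $\Delta/4$. For each of them, $\varphi_i(z^*,\hat\varepsilon)+\varphi_i(\hat z,\hat\varepsilon)\ge\Delta/2$. Therefore, $E+G_r+G_\ell\ge K_2\Delta^2/2$.

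In both cases the gaps are negligible, and $E\ge\min\{\lambda,\lambda^2\}\,n^{1-o(1)}$. □

### 4.2 Combining PCA with a linear approximation

By Theorems 1 and 2, components with eigenvalues polynomially between $m^{-1/2}$ and $1$ leave the tree-size exponent unchanged, yet $\mathrm P^\ell$ cannot discard them safely. The tangent model closes this interval.

**Theorem 3** *Consider the instances of Section 1 and fix $\delta>0$. W.h.p., the error of $\mathrm Q^\ell$ is at most $\lambda m^{-1+o(1)}$. It is zero w.h.p. if $\lambda\le m^{-\delta}$, and it equals $\lambda m^{-1+o(1)}$ if $\lambda\ge m^\delta$.*

**Proof.** Use (2) with $d=r$ and $y=\bar y$. Let $\mathbf 1_S$ be the binary minimizer of $\Phi_\ell$, and let $E$ be $n$ times the error. Since $\Phi_\ell\le\Phi_r$,

$$E\le\sum_{j>\ell}\lambda_j\big(R_j+w(S)_j\big)^2.$$

By Propositions 1 and 2, $s(S)=O(\ln^2n)$; for $\ell=0$, the set $S$ is empty. Lemma 2(i) then gives $|S|=O(\ln^2n)$. Together with (3) and (4), this yields $E\le\lambda\ln^{O(1)}n$.

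If $\lambda\le m^{-\delta}$, then $E<n^{-\delta/2}$, and (7) for $F_r$ forces $E=0$ w.h.p.

For the last claim, observe that in a reference instance $S$ and $w$ are independent of $R_{\ell+1}$. Hence w.h.p. $|R_{\ell+1}+w(S)_{\ell+1}|\ge1/\ln n$. By Proposition 1, the same holds at $\bar y$. Thus $\Phi_r(\mathbf 1_S)\ge\lambda/\ln^2n$, whereas the binary minimum of $\Phi_r$ is $O(\ln^2n)$. For $\lambda\ge m^\delta$, we obtain $E\ge\lambda n^{-o(1)}$. □

By Theorem 1, truncation reduces the tree by the factor $D_r/D_\ell$, up to $m^{o(1)}$. The price of this reduction is now determined.

**Corollary 1** *For the instances of Section 1, suppose that $D_r/D_\ell\ge m^\delta$ for a fixed $\delta>0$. Then, w.h.p., neither $\mathrm P^\ell$ nor $\mathrm Q^\ell$ returns the optimum of $\mathrm P^r$. Their errors are at least*

$$(D_r/D_\ell)^{2/(r-\ell)}\,m^{-o(1)}\qquad\text{and}\qquad(D_r/D_\ell)^{2/(r-\ell)}\,m^{-1-o(1)},$$

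*respectively.*

**Proof.** We have $(1+\lambda)^{(r-\ell)/2}\ge D_r/D_\ell$. Apply Theorems 2 and 3. □

## 5 Conclusions

On random two-choice path instances of fixed rank, a component with eigenvalue $\lambda$ multiplies the search tree by $\sqrt{1+\lambda}$, up to subpolynomial factors, and no variable-branching rule avoids this cost. The typical error of PCA is smaller than the worst-case bound $m\lambda_{\ell+1}$ by a factor of at least $m^{1-o(1)}$. For polynomially large eigenvalues, tangents gain a further factor $m^{1-o(1)}$. Even then, the components that make the search hard are those needed to find the optimum.

The node counts concern proofs of exact optimality. With an optimal incumbent and an absolute tolerance much larger than $\ln^2m/m$, the root bound suffices. The counts also ignore the work per node, which truncation reduces. They therefore do not contradict the speed-ups of Rostami et al. (2018), obtained on vehicle routing instances with full-rank, nonnegatively correlated data. We have not treated those instances, a growing number of components, or branching on general disjunctions. Whether the same determinant governs the search in these settings remains open.
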